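\documentclass[12pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\operatorname{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Hav}{\overline H}
\newcommand{\Hmax}{\widehat H}
\newcommand{\Dav}{\overline D}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Optimal speed of propagation of chaos]{The optimal speed of propagation of chaos in regular Ising ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

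\begin{document}

\subjclass[2020]{Primary: 82B20, Secondary: 82B27, 60B10, 05C80}
\keywords{Ising model, Curie--Weiss model, propagation of chaos, relative entropy, susceptibility, expander graphs.}

\begin{abstract}
We minimize the relative entropy of $k$-spin marginals, with respect to the symmetric product measure, over all zero-field Ising ferromagnets on $N$ spins whose couplings sum to $\beta$ at every spin. At the mean-field critical value $\beta=1$, the Curie--Weiss model is chaotic only for $k=o(\sqrt N)$, with entropy of order $k^2/N$. We prove that at $\beta=1$ the smallest possible entropy, averaged over the choice of the $k$ spins, is
$$
\Big(\frac{3}{2^{8/3}}+o(1)\Big)\frac{k(k-1)}{N^{4/3}},\qquad k=o(N^{2/3}).
$$
Expanders of degree $d\sim(N/2)^{1/3}$ attain this value, and no model in the class is chaotic for $k$ of order $N^{2/3}$. If every block of $k$ spins is required to be chaotic, the optimal range becomes $k=o(N^{2/3}(\log\log N/\log N)^{1/3})$.

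We also find the minimal averaged entropy, throughout the chaotic range, for all sequences $\beta_N\to\beta\in(0,1]$. The Curie--Weiss model is asymptotically a minimizer if and only if $\liminf N^{1/3}(1-\beta_N)\ge2^{1/3}$.
\end{abstract}

\maketitle

\section{Introduction and main results}

In a mean-field system, a block of $k$ particles out of $N$ is almost independent as long as $k$ is not too large. Ben Arous and Zeitouni \cite{BAZ} began the study of this effect for growing $k$, known as increasing propagation of chaos. For the Curie--Weiss model at zero field, the admissible block sizes are $k=o(N)$ at inverse temperature $\beta<1$ and $k=o(\sqrt N)$ at $\beta=1$, see \cite{BAZ,JKLM,GLS}. Jalowy, L\"owe and Terveer \cite{JLT} recently computed the relative entropy of the block in these two ranges. To leading order it equals
\begin{equation}\label{eq:JLT}
\frac{\beta^2}{4(1-\beta)^2}\frac{k(k-1)}{N^2}\quad\text{for }\beta<1,
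\qquad
\frac{\alpha_{\mathrm c}^2}{4}\frac{k(k-1)}{N}\quad\text{for }\beta=1,
\end{equation}
where $\alpha_{\mathrm c}=2\sqrt3\,\Gamma(3/4)/\Gamma(1/4)$. They also interpolate between the two formulas, with a crossover at $1-\beta\asymp N^{-1/2}$.

The Curie--Weiss model spreads the total coupling $\beta$ of each spin as evenly as possible. One may therefore expect that no other way of distributing it brings the spins closer to independence. In this paper we determine how far \eqref{eq:JLT} can be improved by such a redistribution. The first formula cannot be improved, not even in the constant. The second can be improved by a factor of order $N^{1/3}$, and by no more. The change occurs at $1-\beta\sim(2/N)^{1/3}$, far outside the critical window of the Curie--Weiss model.

\subsection{The model}
Let $[N]:=\{1,\dots,N\}$. For $\beta>0$, let $\cJ_N(\beta)$ be the compact set of symmetric $N\times N$ matrices $J$ with
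\[
J_{ij}\ge0,\qquad J_{ii}=0,\qquad \sum_{j=1}^NJ_{ij}=\beta\qquad\text{for all }i,j\in[N].
\]
We call the Gibbs measure
\[
\mu_J(\sigma):=\frac1{Z(J)}\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad\sigma\in\{-1,+1\}^N,
\]
a \emph{regular ferromagnet}, and write $\langle\cdot\rangle$ for its expectation. All these models have the same mean-field equation $m=\tanh(\beta m)$, which is critical at $\beta=1$. We do not assume that single couplings are small.

The Curie--Weiss model corresponds to $J^{\mathrm{CW}}_{ij}:=\beta/(N-1)$ for $i\ne j$. (The normalization $\beta/N$ of \cite{JLT} replaces $\beta$ by $\beta(1-1/N)$. This does not affect the asymptotics in Theorem~\ref{thm:general} below.) Further examples are $J=\beta A/d$, where $A$ is the adjacency matrix of a simple $d$-regular graph $G$ on $[N]$. We write $\lambda(G)$ for the norm of $A$ on the orthogonal complement of the constant vector $\ind$.

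Each spin has law $\nu_0:=\frac12(\delta_{-1}+\delta_{+1})$. For $S\subseteq[N]$, let $\mu_J^S$ be the law of $\sigma_S:=(\sigma_i)_{i\in S}$. Its relative entropy and total variation distance from the product measure are
\[
H_S(J):=\KL\big(\mu_J^S\mid\nu_0^{\otimes S}\big),\qquad
D_S(J):=\frac12\sum_{\sigma_S}\big|\mu_J^S(\sigma_S)-2^{-|S|}\big|.
\]
Without exchangeability, these depend on $S$ and not only on its size. As in \cite{LYZ}, we consider both a typical block and the worst block:
\[
\Hav_k(J):=\binom Nk^{-1}\sum_{|S|=k}H_S(J),\qquad
\Hmax_k(J):=\max_{|S|=k}H_S(J).
\]
The average $\Dav_k(J)$ is defined in the same way. The letters $c$ and $C$ denote positive absolute constants, whose values may vary.

\subsection{Main results}
We begin with typical blocks at $\beta=1$.

\begin{theorem}\label{thm:critical}
Let $2\le k=k(N)\le N$.
\begin{enumerate}
\item[(a)] If $k=o(N^{2/3})$, then
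\[
\min_{J\in\cJ_N(1)}\Hav_k(J)=\Big(\frac3{2^{8/3}}+o(1)\Big)\frac{k(k-1)}{N^{4/3}}.
\]
\item[(b)] If $\liminf k/N^{2/3}>0$, then $\Hav_k(J)$ and $\Dav_k(J)$ are bounded away from zero as $N\to\infty$, uniformly in $J\in\cJ_N(1)$.
\item[(c)] Let $G_N$ be $d$-regular graphs with $d\to\infty$, $d=o(\sqrt N)$ and $\lambda(G_N)=o(d)$. If $k=o(\min\{\sqrt{Nd},N/d\})$, then
\[
\Hav_k(A/d)=(1+o(1))\frac{k(k-1)}4\Big(\frac1{Nd}+\frac{d^2}{N^2}\Big).
\]
In particular, such graphs with $d\sim(N/2)^{1/3}$ attain the asymptotics in \textup{(a)}.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:JLT} holds for every choice of $k$ spins. It can also be improved in this stronger sense, but the optimal rate is then a different one.

\begin{theorem}\label{thm:worst}
For $2\le k\le N^{2/3}$, let
\[
\rho_{N,k}:=\frac{k^{3/2}}N\bigg(\frac{\log N}{\log(N^2k^{-3}\log N)}\bigg)^{1/2}.
\]
For all sufficiently large $N$ and all such $k$,
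\begin{equation}\label{eq:worst}
c\min\{\rho_{N,k},1\}\le\min_{J\in\cJ_N(1)}\Hmax_k(J)\le C\rho_{N,k}.
\end{equation}
Consequently, for $2\le k=k(N)\le N$, there exist $J_N\in\cJ_N(1)$ with $\Hmax_k(J_N)\to0$ if and only if
\[
k=o\bigg(N^{2/3}\Big(\frac{\log\log N}{\log N}\Big)^{1/3}\bigg).
\]
\end{theorem}

For $k\le N^{2/3-\varepsilon}$ with fixed $\varepsilon>0$, the optimal rate for the worst block is thus $k^{3/2}/N$, compared with $k^2/N$ in \eqref{eq:JLT}.

Our third result lets the temperature vary. The sequence $\beta_N$ may approach $1$ from either side.

\begin{theorem}\label{thm:general}
Let $\beta_N\to\beta\in(0,1]$ and $2\le k=k(N)\le N$. Define
\begin{equation}\label{eq:Psi}
\Psi_N:=\min_{s\ge0,\ s>\beta_N-1}\Big\{Ns+\frac{\beta_N^2}{(1-\beta_N+s)^2}\Big\}.
\end{equation}
If $k\sqrt{\Psi_N}/N\to0$, then
\[
\min_{J\in\cJ_N(\beta_N)}\Hav_k(J)=(1+o(1))\frac{\Psi_N}4\frac{k(k-1)}{N^2}.
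\]
If $\liminf k\sqrt{\Psi_N}/N>0$, then $\Hav_k(J)$ and $\Dav_k(J)$ are bounded away from zero as $N\to\infty$, uniformly in $J\in\cJ_N(\beta_N)$.
\end{theorem}

With $x_N:=(2\beta_N^2/N)^{1/3}$, the minimum in \eqref{eq:Psi} is attained at
\begin{equation}\label{eq:sstar}
s_N^*:=\max\{0,\,x_N-(1-\beta_N)\},
\end{equation}
and hence
\begin{equation}\label{eq:Psi-explicit}
\Psi_N=\begin{cases}
\beta_N^2/(1-\beta_N)^2,&1-\beta_N\ge x_N,\\
3(\beta_NN/2)^{2/3}-N(1-\beta_N),&1-\beta_N<x_N.
\end{cases}
\end{equation}
The first case reproduces the first formula in \eqref{eq:JLT}. The boundary between the two cases is exactly where the complete graph stops being optimal.

\begin{corollary}\label{cor:CW}
Let $\beta_N\to\beta\in(0,1]$, $k\ge2$ and $k\sqrt{\Psi_N}/N\to0$. The Curie--Weiss coupling in $\cJ_N(\beta_N)$ satisfies $\Hav_k(J^{\mathrm{CW}})\sim\min_{J\in\cJ_N(\beta_N)}\Hav_k(J)$ if and only if
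\[
\liminf_{N\to\infty}N^{1/3}(1-\beta_N)\ge2^{1/3}.
\]
\end{corollary}

\begin{remark}[Related literature]
The principle that squared pair correlations give the leading term of the entropy is taken from \cite{JLT}. Its proof there uses a representation as a mixture of i.i.d.\ laws, which a general $\mu_J$ does not have. The order $k^2/N^2$ goes back to Lacker \cite{Lacker}, who treats continuous mean-field Gibbs measures.

For non-exchangeable systems, Lacker, Yeung and Zhou \cite{LYZ} estimate average and maximal block entropies of interacting diffusions. Arnese and Lacker \cite{AL} study typical marginals of high-dimensional measures, including bounds of order $k^2/(Nd)$ for a class of continuous Gibbs measures on $d$-regular graphs. This is the order of the first term in Theorem~\ref{thm:critical}(c). For Ising models with permutation-invariant disorder, Genovese, Mikulincer and Piana \cite{GMP} deduce chaos for $k=o(\sqrt N)$ from a dimension-free Poincar\'e inequality. They also bound the chi-square divergence from below by means of the second moment of the overlap. Deb and Mukherjee \cite{DM} show that the Curie--Weiss fluctuations of the magnetization persist on well-connected regular graphs of sufficiently large degree.

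These works analyze a given interaction. We are not aware of earlier results on the minimum over all interactions, or of a regular ferromagnet previously shown to be chaotic beyond $\sqrt N$ at $\beta=1$.
\end{remark}

\subsection{Proof ideas}
Write $q_{ij}:=\langle\sigma_i\sigma_j\rangle$ and
\begin{equation}\label{eq:Phi}
\Phi_S:=\sum_{i,j\in S,\ i\ne j}q_{ij}^2,\qquad\Phi:=\Phi_{[N]}.
\end{equation}
Sums over $i\ne j$ always run over ordered pairs. Section~\ref{sec:entropy} compares $\Hav_k$ with $k(k-1)\Phi/(4N^2)$ by the chain rule for entropy. The task is then to minimize $\Phi$.

Two effects compete. On a $d$-regular graph at $\beta=1$, neighboring spins have correlation about $1/d$, which contributes $N/d$ to $\Phi$. On the other hand, the Onsager reaction term moves the effective critical point to about $1+1/d$. The model is therefore slightly subcritical, and its susceptibility is about $d$ instead of order $\sqrt N$. This contributes $d^2$ to $\Phi$. The sum is smallest at $d=(N/2)^{1/3}$.

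The main step is to show that no weighted or inhomogeneous coupling achieves a better trade-off. In Section~\ref{sec:susceptibility} we split off a part $Ns$ of $\Phi$, carried by the interacting pairs. We prove that the same number $s$ bounds the shift of the critical point, with the sharp constant. This gives \eqref{eq:Psi}. Section~\ref{sec:graphs} provides the matching upper bounds on regular graphs, and Section~\ref{sec:typical} combines the two. Section~\ref{sec:worst} treats the worst block. There, the logarithms come from spins that are unusually strongly correlated with a random set.

\section{Entropy in terms of pair correlations}\label{sec:entropy}

We use three correlation inequalities for zero-field ferromagnets. By the Griffiths inequalities \cite[Chapter 3]{FV}, $q_{ij}$ is nonnegative and nondecreasing in every coupling, and
\begin{equation}\label{eq:Griffiths}
q_{ij}\ge\tanh J_{ij},\qquad q_{jl}\ge q_{ij}q_{il}.
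\end{equation}
The Lebowitz inequality \cite{Leb} states that, for not necessarily distinct indices,
\begin{equation}\label{eq:Lebowitz}
\langle\sigma_i\sigma_j\sigma_l\sigma_m\rangle\le q_{ij}q_{lm}+q_{il}q_{jm}+q_{im}q_{jl}.
\end{equation}
Finally, let $\langle\cdot\rangle_g$ denote expectation with an external field $g$. Ding, Song and Sun \cite[Theorem 1.1]{DSS} proved that
\[
\langle\sigma_i\rangle_{g+h}-\langle\sigma_i\rangle_{g-h}\le\langle\sigma_i\rangle_h-\langle\sigma_i\rangle_{-h}
\]
for all $g\in[-\infty,\infty]^N$ and $h\in[0,\infty]^N$ that are not both infinite at the same site. Take $g=\pm\infty$ on a set $T$ and $h=\infty$ at a site $j\notin T$, with all other entries zero. Together with the FKG inequality, this gives
\begin{equation}\label{eq:DSS}
0\le\langle\sigma_i\mid\sigma_T,\sigma_j=+1\rangle-\langle\sigma_i\mid\sigma_T,\sigma_j=-1\rangle\le2q_{ij}.
\end{equation}

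A spin with mean $x$ has relative entropy $\varphi(x):=\sum_{r\ge1}x^{2r}/(2r(2r-1))$ with respect to $\nu_0$. Since $\varphi(1)=\log2<3/4$,
\begin{equation}\label{eq:phi}
\frac{x^2}2\le\varphi(x)\le\frac{x^2}2+\frac{x^4}4\le x^2,\qquad|x|\le1.
\end{equation}
For $S=\{i_1,\dots,i_k\}$ and $T_r:=\{i_1,\dots,i_r\}$, the chain rule reads
\begin{equation}\label{eq:chain}
H_S=\sum_{r=1}^{k-1}\Big\langle\varphi\big(\langle\sigma_{i_{r+1}}\mid\sigma_{T_r}\rangle\big)\Big\rangle.
\end{equation}

\begin{proposition}\label{prop:lower}
For every $J\in\cJ_N(\beta)$, $2\le k\le N$ and $S\subseteq[N]$,
\begin{equation}\label{eq:lower}
\Hav_k\ge\frac{k(k-1)}{4N(N-1)}\cdot\frac{\Phi}{1+\frac kN\sqrt\Phi},
\qquad
H_S\ge\frac14\cdot\frac{\Phi_S}{1+\sqrt{\Phi_S}}.
\end{equation}
The right hand sides are increasing in $\Phi$ and $\Phi_S$, respectively.
\end{proposition}

\begin{proof}
Let $i\notin T$, $L:=\sum_{j\in T}q_{ij}\sigma_j$ and $\theta\in\mathbb R$. Expanding the square of $\langle\sigma_i\mid\sigma_T\rangle-\theta L$ shows that
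\begin{align*}
\big\langle\langle\sigma_i\mid\sigma_T\rangle^2\big\rangle
&\ge2\theta\langle\sigma_iL\rangle-\theta^2\langle L^2\rangle\\
&=(2\theta-\theta^2)\sum_{j\in T}q_{ij}^2-\theta^2\sum_{j,l\in T,\ j\ne l}q_{ij}q_{jl}q_{li}.
\end{align*}
Let $K$ be the matrix $(q_{ij})$ with its diagonal set to zero. Then $\tr K^2=\Phi$, and the sum of $q_{ij}q_{jl}q_{li}$ over distinct $i,j,l$ is $\tr K^3\le\Phi^{3/2}$.

Now average over a uniform set $T$ of size $r\le k-1$ and a uniform $i\notin T$. Each ordered pair receives the weight $r/(N(N-1))$. Triples occur only if $r\ge2$, and they receive the additional factor $(r-1)/(N-2)\le k/N$. The average is therefore at least
\[
\frac{r\Phi}{N(N-1)}\Big(2\theta-\theta^2\Big(1+\frac kN\sqrt\Phi\Big)\Big).
\]
Choose $\theta=(1+\frac kN\sqrt\Phi)^{-1}$, and average \eqref{eq:chain} over all tuples of distinct indices. The first claim follows from $\varphi(x)\ge x^2/2$ and $\sum_{r<k}r=k(k-1)/2$.

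This argument applies to any law of centered spins. For $|S|\ge2$, applying it to $\mu_J^S$ with $N=k=|S|$ gives the second claim, which is trivial for smaller sets.
\end{proof}

The converse uses \eqref{eq:DSS} to control conditioned measures by the zero-field measure. Bauerschmidt and Dagallier \cite{BD} use \cite{DSS} in a similar way to prove log-Sobolev inequalities. Put
\[
b_i:=\sum_{j:\,j\ne i}q_{ij}^2,\qquad B:=\max_ib_i.
\]

\begin{proposition}\label{prop:upper}
For every $J\in\cJ_N(\beta)$, $2\le k\le N$ and $S\subseteq[N]$,
\begin{equation}\label{eq:upper}
\Hav_k\le(1+8B)\frac{k(k-1)}{4N(N-1)}\Phi,\qquad H_S\le\frac12\Phi_S.
\end{equation}
\end{proposition}

\begin{proof}
Let $i\notin T$, $X:=\langle\sigma_i\mid\sigma_T\rangle$ and $b:=\sum_{j\in T}q_{ij}^2\le B$. Revealing the spins in $T$ one at a time exhibits $X$ as the final value of a martingale started at zero. By \eqref{eq:DSS}, the increment at $j$ lies, conditionally on the past, in an interval of length at most $2q_{ij}$. Hence $\langle X^2\rangle\le b$, and the Azuma--Hoeffding inequality gives $\mu_J(|X|>u)\le2e^{-u^2/(2b)}$. Integration yields $\langle X^4\rangle\le16b^2$. By \eqref{eq:phi},
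\[
\langle\varphi(X)\rangle\le\min\Big\{b,\ (1+8B)\frac b2\Big\}.
\]
The values of $b$ occurring in \eqref{eq:chain} add up to $\Phi_S/2$. Thus $H_S\le\Phi_S/2$ and $H_S\le(1+8B)\Phi_S/4$. It remains to average the last inequality over $S$.
\end{proof}

A lower bound on the entropy does not by itself exclude convergence in total variation. We therefore add the following estimate.

\begin{lemma}\label{lem:TV}
Let $J\in\cJ_N(\beta)$, $2\le k\le N$ and $y:=\frac{k(k-1)}{N(N-1)}\Phi$. Then
\[
\Dav_k\ge\frac{y}{108(1+y)}.
\]
\end{lemma}

\begin{proof}
Let $K_S$ be the restriction of $K$ to $S\times S$, and $Q:=\sigma_S^\top K_S\sigma_S$. Under the product measure, $Q$ has mean zero and second moment $2\Phi_S$. Under $\mu_J$ it has mean $\Phi_S$, and by \eqref{eq:Lebowitz}
\[
\langle Q^2\rangle\le\Phi_S^2+2\tr\big(K_S^2(I+K_S)^2\big)\le4\Phi_S+5\Phi_S^2.
\]
Cauchy--Schwarz with respect to $|\mu_J^S-\nu_0^{\otimes S}|$ gives $\Phi_S^2\le2D_S(6\Phi_S+5\Phi_S^2)$. Hence $D_S\ge\frac1{12}\Phi_S/(1+\Phi_S)$.

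Let $S$ be a uniform $k$-set, and let $\pi_r$ be the probability that it contains $r$ given indices. Then $\E\Phi_S=\pi_2\Phi=y$, $\pi_3\le\pi_2^{3/2}$ and $\pi_4\le\pi_2^2$. The second inequality in \eqref{eq:Griffiths} gives $b_i^2\le b_i+\Phi$, so $b_i\le1+\sqrt\Phi$. Sorting the terms of $\Phi_S^2$ by the number of distinct indices, we find
\[
\E\Phi_S^2\le\pi_4\Phi^2+4\pi_3\sum_ib_i^2+2\pi_2\Phi
\le y^2+4y(1+\sqrt y)+2y\le3y^2+8y.
\]
Another application of Cauchy--Schwarz completes the proof:
\[
\E\frac{\Phi_S}{1+\Phi_S}\ge\frac{(\E\Phi_S)^2}{\E\Phi_S+\E\Phi_S^2}\ge\frac y{9(1+y)}.\qedhere
\]
\end{proof}

\section{A lower bound on the susceptibility}\label{sec:susceptibility}

Let $\tau_N:=\sum_i\sigma_i$, and let
\[
\chi:=\frac{\langle\tau_N^2\rangle}N=1+\frac1N\sum_{i\ne j}q_{ij}
\]
be the susceptibility. For $i\ne j$, put $t_{ij}:=\tanh J_{ij}$ and $\varepsilon_{ij}:=q_{ij}-t_{ij}\ge0$. Define
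\begin{equation}\label{eq:s}
s=s(J):=\frac1N\sum_{i\ne j}\big(t_{ij}^2+2t_{ij}\varepsilon_{ij}\big)
=\frac1N\sum_{i\ne j}\big(2t_{ij}q_{ij}-t_{ij}^2\big).
\end{equation}
Then $\Phi=Ns+\sum_{i\ne j}\varepsilon_{ij}^2$ and $\sum_{i\ne j}\varepsilon_{ij}\ge N(\chi-1-\beta)$. Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
\Phi\ge Ns+(\chi-1-\beta)_+^2\qquad\text{and}\qquad\Phi\ge(\chi-1)^2.
\end{equation}
The next proposition shows that $s$ and $\chi$ cannot both be small when $\beta$ is close to one.

\begin{proposition}\label{prop:chi}
Let $0<\beta\le2$ and $J\in\cJ_N(\beta)$. Then $1-\beta+\beta s>0$ and
\begin{equation}\label{eq:chi}
\chi\ge\frac{(1-2s)_+^2}{1-\beta+\beta s}.
\end{equation}
\end{proposition}

Controlling deviations from mean-field behavior by squared correlations is a classical idea, see Aizenman and Graham \cite{AG}. Here we need the exact coefficient of $s$, also when some couplings are of order one. The proof is a Cauchy--Schwarz argument of Cram\'er--Rao or Bogoliubov type. It relies on an elementary inequality for a single coupling.

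\begin{lemma}\label{lem:edge}
Let $0\le x\le\beta\le2$, $t:=\tanh x$, $\varepsilon\ge0$ and $\delta:=1-\cosh x+(t+\varepsilon)\sinh x$. Then
\[
0\le\delta\le2(t^2+2t\varepsilon)\qquad\text{and}\qquad x-t+2(\beta-x)\delta\le\beta(t^2+2t\varepsilon).
\]
\end{lemma}

\begin{proof}
With $u:=1/\cosh x$ we have $\delta=1-u+\varepsilon t/u$. The first claim follows from $0\le1-u\le1-u^2=t^2$ and $1/u\le\cosh2<4$.

The derivative of $1-u$ is $ut\le1/2$. Hence $\beta(1-u)\le x$, that is,
\begin{equation}\label{eq:bu}
\beta-x\le\beta u.
\end{equation}
This gives $2(\beta-x)\varepsilon t/u\le2\beta t\varepsilon$. It remains to show that
\[
f(x):=\beta t^2-(x-t)-2(\beta-x)(1-u)
\]
is nonnegative. We have $f(0)=0$ and, by \eqref{eq:bu},
\[
f'(x)=(1-u)^2+2ut(\beta u-\beta+x)\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
For an unordered pair $e=\{i,j\}$, let
\[
\delta_e=\delta_{ij}:=1-\cosh J_{ij}+q_{ij}\sinh J_{ij}\in[0,1).
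\]
For a set $E$ of pairs, let $Z_E$ be the partition function with the couplings in $E$ set to zero, and let $Z:=Z(J)$. We claim that
\begin{equation}\label{eq:delete}
\frac{Z_E}Z\ge\prod_{e\in E}(1-\delta_e)\ge1-\sum_{e\in E}\delta_e.
\end{equation}
To see this, delete the pairs one by one. Deleting $\{i,j\}$ multiplies the partition function by $\cosh J_{ij}-q'_{ij}\sinh J_{ij}$, where $q'_{ij}$ is the correlation just before the deletion. Griffiths' inequality gives $q'_{ij}\le q_{ij}$, so this factor is at least $1-\delta_{ij}$.

Let $E_i$ be the set of pairs containing $i$, and define
\[
h_i:=\sum_jJ_{ij}\sigma_j,\qquad F_i:=\sigma_ie^{-\sigma_ih_i},\qquad F:=\sum_iF_i.
\]
The factor $e^{-\sigma_ih_i}$ cancels all couplings of the spin $i$. Therefore $\langle F_i\sigma_j\rangle=0$ for $j\ne i$, while $\langle F_i\sigma_i\rangle=Z_{E_i}/Z>0$. By \eqref{eq:delete} and Lemma~\ref{lem:edge},
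\begin{equation}\label{eq:Ftau}
\langle F\tau_N\rangle>0\qquad\text{and}\qquad\langle F\tau_N\rangle\ge N-\sum_{i\ne j}\delta_{ij}\ge N(1-2s).
\end{equation}

Next we compute $\langle F^2\rangle$. Flipping the spin $i$ shows that $\langle F_i^2\rangle=\langle e^{-2\sigma_ih_i}\rangle=1$. For $i\ne j$, let $W$ be the partition function of the other $N-2$ spins alone. The coupling $J_{ij}$ is subtracted twice in $F_iF_j$, so
\[
Z\langle F_iF_j\rangle=W\sum_{\sigma_i,\sigma_j}\sigma_i\sigma_je^{-J_{ij}\sigma_i\sigma_j}
=-4W\sinh J_{ij}=-t_{ij}Z_{E_i\triangle E_j}.
\]
Here $E_i\triangle E_j$ consists of the pairs containing exactly one of $i$ and $j$. Using \eqref{eq:delete}, and then $\sum_{j\ne i,l}t_{ij}\le\beta-J_{il}$, we obtain
\begin{align*}
\langle F^2\rangle
&\le N-\sum_{i\ne j}t_{ij}+\sum_{i\ne j}t_{ij}\sum_{l\ne i,j}(\delta_{il}+\delta_{jl})\\
&\le N-\sum_{i\ne j}t_{ij}+2\sum_{i\ne l}(\beta-J_{il})\delta_{il}\\
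&=N(1-\beta)+\sum_{i\ne j}\big(J_{ij}-t_{ij}+2(\beta-J_{ij})\delta_{ij}\big).
\end{align*}
By Lemma~\ref{lem:edge}, this is at most $N(1-\beta+\beta s)$. Both assertions now follow from \eqref{eq:Ftau} and $\langle F\tau_N\rangle^2\le N\chi\langle F^2\rangle$.
\end{proof}

\section{Regular graphs}\label{sec:graphs}

For the upper bounds we use Fisher's inequality \cite{Fisher}: $q_{ij}$ is at most the sum, over self-avoiding paths from $i$ to $j$, of the product of $\tanh J_e$ along the path. We enlarge this to a sum over non-backtracking walks. The resulting spectral bound on correlations is known, see \cite{SKZ}.

\begin{lemma}\label{lem:graph}
Let $G$ be $d$-regular and $J=\beta A/d$, where $0<\beta\le2$ and $1-\beta+\beta/d>0$. Put $t:=\tanh(\beta/d)$ and
\[
g:=\frac{dt}{1-(d-1)t}\le\frac\beta{1-\beta+\beta/d}.
\]
Then $\sum_{j:\,j\ne i}q_{ij}\le g$ for every $i$. If $\lambda:=\lambda(G)\le d/4$, there is a matrix $R$ such that
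\begin{equation}\label{eq:pointwise}
q_{ij}\le tA_{ij}+\frac gN+R_{ij}\quad(i\ne j),\qquad
\max_i\sum_jR_{ij}^2\le C\frac{\lambda^2+d}{d^3}.
\end{equation}
In that case, moreover,
\begin{equation}\label{eq:Phi-graph}
\Phi\le g^2+\frac Nd\Big(\beta+C\frac{\sqrt{\lambda^2+d}}d\Big)^2,
\qquad B\le C\Big(\frac1d+\frac{g^2}N\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $A_n$ be the matrix counting non-backtracking walks of length $n$. Then $A_0=I$, $A_1=A$, $A_2=A^2-dI$, and $A_{n+1}=AA_n-(d-1)A_{n-1}$ for $n\ge2$. Our assumption gives $(d-1)t<1$. Hence $\Gamma:=\sum_{n\ge1}t^nA_n$ converges, has row sums $g$, and satisfies
\[
I+\Gamma=(1-t^2)\big((1+(d-1)t^2)I-tA\big)^{-1}.
\]
Fisher's inequality gives $q_{ij}\le\Gamma_{ij}$ for $i\ne j$, which proves the first claim.

Suppose that $\lambda\le d/4$. An eigenvalue $a$ of $A$ on $\ind^\perp$ satisfies $|ta|\le1/2$, and the corresponding eigenvalue of $\Gamma$ is
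\[
\frac{ta-dt^2}{1-ta+(d-1)t^2}=ta+\eta(a),\qquad|\eta(a)|\le3t^2(a^2+d).
\]
Let $R$ vanish on $\ind$ and equal $\eta(A)$ on $\ind^\perp$. Then
\[
\Gamma=tA+\frac{g-dt}N\ind\ind^\top+R,
\]
and $R^2\le18t^4(\lambda^2A^2+d^2I)$ as quadratic forms. Since $(A^2)_{ii}=d$ and $t\le2/d$, we obtain \eqref{eq:pointwise}, and with it the bound on $B$. Finally, splitting the Hilbert--Schmidt norm along $\ind$ and $\ind^\perp$ gives
\[
\Phi\le\|\Gamma\|_{\mathrm{HS}}^2\le g^2+\big(t\sqrt{Nd}+\|R\|_{\mathrm{HS}}\big)^2.\qedhere
\]
\end{proof}

Suitable graphs are supplied by Cook, Goldstein and Johnson \cite[Theorem 1.1]{CGJ}. If $d\le N^{2/3}$ is even and $G$ is a uniformly random simple $d$-regular graph on $[N]$, then
\begin{equation}\label{eq:CGJ}
\PP\big(\lambda(G)\le C\sqrt d\big)\ge1-\frac1N.
\end{equation}

\section{Typical blocks}\label{sec:typical}

We first solve the minimization problem for $\Phi$. Note that $\Psi_N=o(N)$ by \eqref{eq:Psi-explicit}, and that
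\begin{equation}\label{eq:sstar-facts}
s_N^*\le\Psi_N/N\to0,\qquad1-\beta_N+s_N^*\ge x_N\asymp N^{-1/3}.
\end{equation}

\begin{lemma}\label{lem:minPhi}
Let $\beta_N\to\beta\in(0,1]$. Then $\Phi(J)\ge(1-o(1))\Psi_N$ uniformly in $J\in\cJ_N(\beta_N)$. Moreover, there are $J_N\in\cJ_N(\beta_N)$ with
\begin{equation}\label{eq:good}
\Phi(J_N)\le(1+o(1))\Psi_N\qquad\text{and}\qquad B(J_N)\to0.
\end{equation}
If $s_N^*=o(N^{-1/3})$, one can take $J_N=J^{\mathrm{CW}}$.
\end{lemma}

\begin{proof}
For the lower bound, it suffices to consider (sub)sequences of couplings with $\Phi\le\Psi_N$. By \eqref{eq:split}, these satisfy $s\le\Psi_N/N\to0$.

If $\beta<1$, Proposition~\ref{prop:chi} gives $\chi\ge(1-o(1))/(1-\beta)$. Therefore
\[
\Phi\ge(\chi-1)^2\ge(1-o(1))\frac{\beta^2}{(1-\beta)^2}=(1-o(1))\Psi_N.
\]
If $\beta=1$, put $s':=\beta_Ns$. By Proposition~\ref{prop:chi}, $s'$ is admissible in \eqref{eq:Psi}, and $\chi\ge(1-o(1))/(1-\beta_N+s')\to\infty$. The first inequality in \eqref{eq:split} yields
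\[
\Phi\ge(1-o(1))\Big(Ns'+\frac{\beta_N^2}{(1-\beta_N+s')^2}\Big)\ge(1-o(1))\Psi_N.
\]

We turn to \eqref{eq:good}. Suppose first that $s_N^*=o(N^{-1/3})$. By \eqref{eq:sstar-facts}, $1-\beta_N\sim1-\beta_N+s_N^*>0$. On the complete graph all pair correlations are equal, so the first claim of Lemma~\ref{lem:graph} gives $q_{ij}\le\beta_N/((1-\beta_N)(N-1))$. Hence $\Phi\le(1+o(1))\Psi_N$ and $B=\Phi/N\to0$.

In general, we use the complete graph for those $N$ with $s_N^*\le N^{-1/2}$. For the other $N$, let $d$ be the largest even integer not exceeding $\beta_N/s_N^*$. Then $d\to\infty$, $d\le2\sqrt N$, and $s_N^*\le\beta_N/d=(1+o(1))s_N^*$. By \eqref{eq:CGJ}, there is a $d$-regular graph with $\lambda=o(d)$. For $J_N=\beta_NA/d$, Lemma~\ref{lem:graph} gives $g\le\beta_N/(1-\beta_N+s_N^*)$ and
\[
\Phi\le\frac{\beta_N^2}{(1-\beta_N+s_N^*)^2}+(1+o(1))\beta_NNs_N^*\le(1+o(1))\Psi_N.
\]
It also gives $B\to0$, since $g^2\le\Psi_N=o(N)$.
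\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $k\sqrt{\Psi_N}/N\to0$. The lower bound follows from Lemma~\ref{lem:minPhi} and the monotonicity in Proposition~\ref{prop:lower}. The upper bound follows from \eqref{eq:good} and Proposition~\ref{prop:upper}.

If $\liminf k\sqrt{\Psi_N}/N>0$, then $k^2\Phi/N^2$ is bounded away from zero uniformly in $J$, by Lemma~\ref{lem:minPhi}. Since $k(k-1)\ge k^2/2$, Proposition~\ref{prop:lower} and Lemma~\ref{lem:TV} give the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For $\beta_N=1$ we have $\Psi_N=3(N/2)^{2/3}$. Parts (a) and (b) are thus special cases of Theorem~\ref{thm:general}.

In part (c), we have $g\le d=o(\sqrt N)$. Hence \eqref{eq:Phi-graph} gives $\Phi\le d^2+(1+o(1))N/d$ and $B\to0$. By \eqref{eq:s}, \eqref{eq:pointwise} and Cauchy--Schwarz,
\[
dt^2\le s\le dt^2+\frac{2dtg}N+Ct\sqrt d\,\Big(\frac{\lambda^2+d}{d^3}\Big)^{1/2},
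\]
so $s\sim1/d$. Proposition~\ref{prop:chi} gives $\chi\ge(1-o(1))d$, and \eqref{eq:split} shows that $\Phi\sim N/d+d^2$. The assumption on $k$ says that $k\sqrt\Phi/N\to0$. The claim now follows from Propositions~\ref{prop:lower} and~\ref{prop:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CW}]
If the stated condition holds, then $s_N^*=o(N^{-1/3})$ by \eqref{eq:sstar}. Thus $J^{\mathrm{CW}}$ satisfies \eqref{eq:good} and is asymptotically optimal.

Otherwise, pass to a subsequence along which $N^{1/3}(1-\beta_N)\to a\in[-\infty,2^{1/3})$. In particular, $\beta=1$. Suppose that $J^{\mathrm{CW}}$ were asymptotically optimal. Proposition~\ref{prop:lower} would give $\Phi\le(1+o(1))\Psi_N=o(N)$, and hence
\[
s\le\frac{2\beta_N}{N(N-1)}\sum_{i\ne j}q_{ij}\le\frac{2\beta_N\sqrt\Phi}{N-1}=o(N^{-1/2}).
\]
By Proposition~\ref{prop:chi} and \eqref{eq:split}, this forces $a\ge0$ and $\liminf N^{-2/3}\Phi\ge a^{-2}$, where $0^{-2}:=\infty$. On the other hand, $N^{-2/3}\Psi_N\to3\cdot2^{-2/3}-a$ by \eqref{eq:Psi-explicit}. This limit is strictly smaller than $a^{-2}$, because $a+a^{-2}$ takes its minimum $3\cdot2^{-2/3}$ on $[0,\infty)$ only at $a=2^{1/3}$. We have reached a contradiction.
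\end{proof}

\section{The worst block}\label{sec:worst}

In this section $\beta=1$, $2\le k\le N^{2/3}$, and $N$ exceeds an absolute constant. Put
\[
z:=\frac{N^2\log N}{k^3},\qquad\ell:=\frac{\log N}{\log z},\qquad w:=\Big(\frac k{N^2\ell}\Big)^{1/4}.
\]
Then $z^\ell=N$, $1/3\le\ell\le\log N\le z$ and $N^{-2/3}\le w\le2N^{-1/3}$. Direct substitution gives
\begin{equation}\label{eq:scales}
\rho_{N,k}=k\ell w^2=\Big(\frac k{Nw}\Big)^2,\qquad
\frac k{Nw}=\Big(\frac{\ell^2\log z}z\Big)^{1/4}.
\end{equation}
The optimal degree will be of order $1/w$. The edge count in the next proof is a version of the discrepancy estimate of Kahn and Szemer\'edi, see \cite{CGJ}. We derive it by the standard switching argument.

\begin{lemma}\label{lem:worst-upper}
There is $J\in\cJ_N(1)$ such that $\Phi_S\le C\rho_{N,k}$ for every $k$-set $S$.
\end{lemma}

\begin{proof}
Let $d$ be the largest even integer not exceeding $1/w$, let $G$ be a uniformly random $d$-regular graph, and put $m:=\lceil16k\ell\rceil$. We first show that $G$ contains any given $m$ pairs with probability at most $(2d/N)^m$.

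Let $E$ be a set of fewer than $m$ pairs, and let $uv\notin E$. Consider a $d$-regular graph containing $E\cup\{uv\}$. Choose an oriented edge $(x,y)$ with $xy\notin E$, such that $x$ is outside the closed neighborhood of $u$ and $y$ is outside that of $v$. There are at least $Nd-2m-2d(d+1)\ge Nd/2$ choices. Replacing $uv,xy$ by $ux,vy$ produces a simple $d$-regular graph containing $E$. Each such graph arises in at most $d^2$ ways. Thus $\PP(E\cup\{uv\}\subseteq G)\le(2d/N)\PP(E\subseteq G)$, and the claim follows by induction.

By \eqref{eq:scales}, $kd/(N\ell)\le(9z^{-1}\log z)^{1/4}\le z^{-1/8}$. The probability that some $k$-set spans at least $m$ edges is therefore at most
\[
\binom Nk\binom{k(k-1)/2}m\Big(\frac{2d}N\Big)^m
\le N^k\Big(\frac{ek^2d}{mN}\Big)^m\le N^kz^{-m/8}\le N^{-k}.
\]
Together with \eqref{eq:CGJ}, this shows that there is a graph with $\lambda\le C\sqrt d\le d/4$ in which every $k$-set spans fewer than $m$ edges. For $J=A/d$ we have $g\le d$, and \eqref{eq:pointwise} gives
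\[
\Phi_S\le3\Big(\frac{2m}{d^2}+\frac{k^2d^2}{N^2}+\frac{Ck}{d^2}\Big).
\]
Since $1/(2w)\le d\le1/w$ and $\ell\ge1/3$, the claim follows from \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:worst-lower}
For every $J\in\cJ_N(1)$ there is a $k$-set $S$ with $\Phi_S\ge c\rho_{N,k}$.
\end{lemma}

\begin{proof}
Since $\Phi_S$ increases with $S$, it suffices to find a set of size at most $k$.

Suppose first that $s\le w$. Proposition~\ref{prop:chi} and \eqref{eq:split} give $\Phi\ge1/(2w^2)$. The average of $\Phi_S$ over $k$-sets is then at least $k^2\Phi/(2N^2)\ge\rho_{N,k}/4$.

From now on assume $s>w$, so that
\begin{equation}\label{eq:mass}
\sum_{i\ne j}2t_{ij}q_{ij}\ge Nw.
\end{equation}
Let $p_i:=\max_{j\ne i}q_{ij}$. As $\sum_jt_{ij}\le1$, the average of the $p_i$ is at least $w/2$. Put $k':=\lfloor k/2\rfloor\ge k/3$, and let $P$ consist of the $k'$ indices with the largest $p_i$. Adding a maximizing partner for each $i\in P$, we get a set $S$ of size at most $k$ with
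\[
\Phi_S\ge\sum_{i\in P}p_i^2\ge k'w^2/4.
\]
By \eqref{eq:scales}, we are done if $\ell\le16$ or if $\sum_{i\in P}p_i^2\ge k'\ell w^2$. We may thus assume that
\begin{equation}\label{eq:reduction}
\ell>16,\qquad\sum_{i\in P}p_i\le k'\sqrt\ell\,w,\qquad p_i\le\sqrt\ell\,w\quad\text{for }i\notin P.
\end{equation}
In particular $z<N^{1/16}$, and hence $k\ge\sqrt N$.

We next find many spins with many strongly correlated partners. Let
\[
V_i:=\{j\ne i:\ q_{ij}\ge w/4\},\qquad a_i:=\sum_{j\in V_i}2t_{ij}q_{ij}.
\]
In \eqref{eq:mass}, the pairs with $q_{ij}<w/4$ contribute at most $Nw/2$. The pairs with $i\in P$ contribute at most $k\sqrt\ell\,w\le Nw/4$. Hence $\sum_{i\notin P}a_i\ge Nw/4$. For $i\notin P$, \eqref{eq:reduction} and $t_{ij}\le q_{ij}$ give
\[
a_i\le2\sqrt\ell\,w\qquad\text{and}\qquad a_i\le2\ell w^2|V_i|.
\]
The set $U:=\{i\notin P:\ a_i\ge w/8\}$ therefore satisfies
\begin{equation}\label{eq:U}
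|U|\ge\frac N{16\sqrt\ell},\qquad|V_i|\ge\frac1{16\ell w}\quad\text{for }i\in U.
\end{equation}

Let $r:=\lfloor\ell/16\rfloor\ge\ell/32$. Draw $r$ independent samples, each consisting of $\lfloor k'/r\rfloor\ge2k/\ell$ independent uniform points of $[N]$. Their union $T$ has at most $k'$ elements. For $i\in U$, split $V_i$ into $r$ disjoint parts of size at least $\lfloor|V_i|/r\rfloor\ge1/(2\ell^2w)$. By \eqref{eq:scales} and $\ell\le z$, a given sample meets a given part with probability at least
\[
1-\exp\Big(-\frac k{N\ell^3w}\Big)\ge1-\exp(-z^{-13/4})\ge z^{-4}.
\]
Pairing the samples with the parts, we obtain
\[
\PP(|T\cap V_i|\ge r)\ge z^{-4r}\ge N^{-1/4}.
\]
By \eqref{eq:U}, some realization of $T$ has at least $N^{3/4}/(16\sqrt\ell)\ge k'$ indices $i$ with $|T\cap V_i|\ge r$. Let $S$ consist of $T$ and $k'$ of these indices. Then $|S|\le k$ and
\[
\Phi_S\ge k'r\frac{w^2}{16}\ge ck\ell w^2=c\rho_{N,k}.\qedhere
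\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The upper bound in \eqref{eq:worst} follows from Lemma~\ref{lem:worst-upper} and \eqref{eq:upper}. The lower bound follows from Lemma~\ref{lem:worst-lower} and \eqref{eq:lower}.

For the last assertion, note that
\[
\rho_{N,k}^2=\frac{\log^2N}{z\log z}.
\]
We always have $\log z\ge\log\log N$, and $\log z\le2\log\log N$ whenever $z\le\log^2N$. Hence $\rho_{N,k}\to0$ if and only if $z\log\log N/\log^2N\to\infty$. By the definition of $z$, this means $k^3=o(N^2\log\log N/\log N)$. Block sizes $k>N^{2/3}$ are excluded because $\Hmax_k$ is nondecreasing in $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG}
M.~Aizenman and R.~Graham, \emph{On the renormalized coupling constant and the susceptibility in $\phi^4_4$ field theory and the Ising model in four dimensions}, Nuclear Phys. B \textbf{225} (1983), 261--288.

\bibitem{AL}
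M.~Arnese and D.~Lacker, \emph{Approximate independence of typical marginals of high-dimensional probability measures}, arXiv:2611.07460.

\bibitem{BD}
R.~Bauerschmidt and B.~Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, Comm. Pure Appl. Math. \textbf{77} (2024), 2568--2576.

\bibitem{BAZ}
G.~Ben Arous and O.~Zeitouni, \emph{Increasing propagation of chaos for mean field models}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{35} (1999), 85--102.

\bibitem{CGJ}
N.~Cook, L.~Goldstein and T.~Johnson, \emph{Size biased couplings and the spectral gap for random regular graphs}, Ann. Probab. \textbf{46} (2018), 72--125.

\bibitem{DM}
N.~Deb and S.~Mukherjee, \emph{Fluctuations in mean-field Ising models}, arXiv:2005.00710.

\bibitem{DSS}
J.~Ding, J.~Song and R.~Sun, \emph{A new correlation inequality for Ising models with external fields}, Probab. Theory Related Fields \textbf{186} (2023), 477--492.

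\bibitem{Fisher}
M.~E.~Fisher, \emph{Critical temperatures of anisotropic Ising lattices. II. General upper bounds}, Phys. Rev. \textbf{162} (1967), 480--485.

\bibitem{FV}
S.~Friedli and Y.~Velenik, \emph{Statistical Mechanics of Lattice Systems}, Cambridge University Press, 2017.

\bibitem{GLS}
N.~Gantert, M.~L\"owe and K.~Schnappinger, \emph{When does propagation of chaos in the critical Curie--Weiss model stop?}, arXiv:2609.02464.

\bibitem{GMP}
G.~Genovese, D.~Mikulincer and A.~Piana, \emph{Functional inequalities for spin systems via the Hubbard--Stratonovich transformation}, arXiv:2612.32699.

\bibitem{JKLM}
J.~Jalowy, Z.~Kabluchko, M.~L\"owe and A.~Marynych, \emph{When does the chaos in the Curie--Weiss model stop to propagate?}, arXiv:2307.05335.

\bibitem{JLT}
J.~Jalowy, M.~L\"owe and S.~Terveer, \emph{The speed of convergence for propagation of chaos in the mean-field Ising model}, arXiv:2611.17911.

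\bibitem{Lacker}
D.~Lacker, \emph{Quantitative approximate independence for continuous mean field Gibbs measures}, Electron. J. Probab. \textbf{27} (2022).

\bibitem{LYZ}
D.~Lacker, L.~C.~Yeung and F.~Zhou, \emph{Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation}, arXiv:2409.08882.

\bibitem{Leb}
J.~L.~Lebowitz, \emph{GHS and other inequalities}, Comm. Math. Phys. \textbf{35} (1974), 87--92.

\bibitem{SKZ}
A.~Saade, F.~Krzakala and L.~Zdeborov\'a, \emph{Spectral bounds for the Ising ferromagnet on an arbitrary given graph}, arXiv:1609.08269.

\end{thebibliography}

\end{document}
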